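\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{pifont,enumerate}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title[Symmetry and a prescribed eigenvalue]{Generalized matrix nearness with symmetry and a prescribed eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

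\begin{abstract}
The Frobenius norm $\norm{A-BXC}$ can be minimized in closed form over symmetric $X$, and also over $X$ with one prescribed real eigenvalue. We show that imposing both constraints is NP-hard, even if $C=I$ and $B$ is diagonal with condition number arbitrarily close to one. We then determine the cost of an approximate solution. Suppose that $B$ has full column rank, $C$ has full row rank, $\kappa\ge 2$ bounds the product of their condition numbers, and $0<\eps\le 1/2$. Then $\kappa^{O(\log^2(1/\eps))}$ symmetric eigenvalue decompositions and linear solves yield a feasible $X$ within a factor $1+\eps$ of the global minimum. Among algorithms with a given polynomial dependence on the input length, this exponent is optimal up to a constant factor: for each fixed $\kappa\ge2$ under the exponential time hypothesis, and for each fixed sufficiently small $\eps$ under its gap version. Combining the prescribed eigenvalue with a norm bound in place of symmetry is also NP-hard.
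\end{abstract}

\maketitle

\section{Introduction}

In \cite{LL}, Li and Lim minimized the Frobenius norm $\norm{A-BXC}$ in closed form under several different constraints on $X$, extending the rank constrained solution of Friedland and Torokhti \cite{FT}. Three of their constraints are
\begin{dingautolist}{192}
\item\label{it:eig} spectral constraint: a given $\lambda\in\R$ belongs to the spectrum $\lambda(X)$;
\item\label{it:symm} symmetry constraint: $X=X^\tp$;
\item\label{it:norm} norm constraint: $\norm{X}\le\rho$.
\end{dingautolist}
Each is treated on its own, with a few \textsc{svd}s or one \textsc{gsvd}, and a secular equation in the case of \ref{it:norm}. We ask what it costs to impose \ref{it:eig} and \ref{it:symm} together:
\begin{equation}\label{eq:main}
\mu\coloneqq\min\bigl\{\norm{A-BXC} : X=X^\tp,\ \lambda\in\lambda(X)\bigr\},
\end{equation}
where $A\in\R^{m\times p}$, and $B\in\R^{m\times n}$ and $C\in\R^{n\times p}$ have rank $n$. This is the least squares fit of a symmetric model of which one eigenvalue is known exactly. When $B=C=I$ it is no harder than its two ingredients, as one symmetrizes $A$ and moves the nearest eigenvalue to $\lambda$.

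In general the answer depends on the ratio $\kappa(B,C)$ of the largest to the smallest generalized singular value of $(B,C^\tp)$. This ratio is at most $\kappa_2(B)\kappa_2(C)$, and it equals $\kappa_2(B)$ when $C=I$. Let $\kappa\ge\max(2,\kappa(B,C))$. We prove that \eqref{eq:main} is
\begin{enumerate}[\upshape (i)]
\item\label{r:np} solvable in closed form if $\kappa(B,C)=1$, but NP-hard under the restriction $\kappa(B,C)\le\kappa_0$ for any fixed $\kappa_0>1$ (Theorem~\ref{thm:np});
\item\label{r:up} solvable within a factor $1+\eps$, for $0<\eps\le1/2$, in time $\kappa^{O(\log^2(1/\eps))}$ times a fixed polynomial in the input length (Theorem~\ref{thm:upper});
\item\label{r:low} not solvable within a factor $1+\eps$ in time $\kappa^{c\log^2(1/\eps)}$ times a polynomial in the input length, for some constant $c>0$. This holds for every fixed $\kappa\ge2$ under the exponential time hypothesis (ETH). Under Gap-ETH it holds for every fixed $\eps$ that is small enough in terms of the degree of the polynomial (Theorem~\ref{thm:eth}).
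\end{enumerate}
The lower bounds need only $C=I$, $B$ diagonal, and $\lambda=0$. As a by-product, the combination of \ref{it:eig} and \ref{it:norm} is NP-hard too (Corollary~\ref{cor:norm}).

These results limit both parts of \cite{LL}. By \eqref{r:np}, the closed forms for \ref{it:eig} and \ref{it:symm} cannot be merged into one that can be evaluated in polynomial time, unless $\mathrm{P}=\mathrm{NP}$. The iterative method of \cite{LL} handles any closed convex constraint with $O(\kappa_2(B)\kappa_2(C)\log(1/\eps))$ projections. The feasible set of \eqref{eq:main} is not convex, but projecting onto it takes just one eigenvalue decomposition. By \eqref{r:low}, under ETH no method for this set has cost polynomial in the input length and $1/\eps$, even when $\kappa_2(B)\kappa_2(C)\le2$.

Wang, Li, and Lim \cite{WLL} have extended \cite{LL} to affine terms, Kronecker products, and other norms. Problem \eqref{eq:main} is also a structured distance to singularity, for which we refer to \cite[Section~6]{NP} and \cite{GGPS}. Two steps below are standard in that subject: fixing the null vector to get a linear problem, and the rank-one form of the optimality condition. NP-hardness is known for the componentwise distance to singularity \cite{PR}, for positive semidefiniteness under general ellipsoidal perturbations \cite{BN}, for low-rank approximation with general weights \cite{GG}, and for the unbalanced Procrustes problem \cite{Shu}. The proof in \cite{Shu}, like ours, uses the positive definiteness of a Cauchy-like matrix. The closest lower bound is that of Barak et al.\ \cite{BBH} for the $2\to4$ operator norm. This norm is a limiting case of \eqref{eq:main}, as we note after Lemma~\ref{lem:pd}, so NP-hardness with an \emph{exponentially large} condition number can be deduced from their work. We know of no earlier hardness result for \eqref{eq:main} with a bounded condition number, and of no earlier approximation scheme.

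Our algorithm rests on an exact identity, Theorem~\ref{thm:diag}, which replaces symmetric perturbations by diagonal ones whose entries are values of an analytic function. We then solve one eigenvalue problem for each point of a net, a strategy used for other problems in \cite{BH,SW}. The net is built by rounding Taylor coefficients, after Kolmogorov and Tikhomirov \cite{KT}. Our lower bound shows that these analytic functions leave room for a Boolean formula with $\Omega(\log\kappa\cdot\log^2(1/\eps))$ variables. Its test for clauses is in the spirit of the consistency and uniformity tests of Blier and Tapp \cite{BT}.

We write $\Sym^n$ for the real symmetric $n\times n$ matrices, $\circ$ for the entrywise product, and $\one$ for a vector of ones. For vectors, $\norm{\,\cdot\,}$ is the Euclidean norm. Logarithms are natural. Running times refer to deterministic algorithms on rational inputs, and $\abs{\mathcal I}$ is the bit length of the input, including $\eps$.

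\section{Reduction via GSVD}\label{sec:gsvd}

Let $X_0$ be the minimizer of $\norm{A-BXC}$ over $\Sym^n$, which is given in closed form in \cite{LL}. Its residual is orthogonal to $B\,\Sym^nC$, so every $X\in\Sym^n$ satisfies
\[
\norm{A-BXC}^2=\norm{A-BX_0C}^2+\norm{B(X_0-X)C}^2 .
\]
The \textsc{gsvd} \cite{PS} supplies a nonsingular $M$ that diagonalizes $B^\tp B$ and $CC^\tp$ by congruence. We scale its columns so that
\begin{equation}\label{eq:gsvd}
M^\tp B^\tp BM=\diag(b_1,\dots,b_n),\qquad M^\tp CC^\tp M=\diag(b_1,\dots,b_n)^{-1}.
\end{equation}
The numbers $b_i=\norm{BMe_i}/\norm{C^\tp Me_i}$ are the generalized singular values. Hence
\[
\kappa(B,C)=\max_{i,j}b_i/b_j\le\kappa_2(B)\kappa_2(C).
\]
Put $s_i=\log b_i$ and define $K\in\Sym^n$ by
\begin{equation}\label{eq:K}
K_{ij}=\sech(s_i-s_j)=\frac{2b_ib_j}{b_i^2+b_j^2}=2\int_0^\infty b_i\exp(-b_i^2x)\,b_j\exp(-b_j^2x)\,dx .
\end{equation}
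The integral shows that $K\succeq0$ for any choice of real numbers $s_i$. Also $1/\kappa\le K_{ij}\le1$.

Write $X=X_0-MEM^\tp$ with $E\in\Sym^n$. By \eqref{eq:gsvd} and the symmetry of $E$,
\[
\norm{B(X_0-X)C}^2=\sum_{i,j}\frac{b_i}{b_j}E_{ij}^2=\sum_{i,j}\frac{E_{ij}^2}{K_{ij}}\eqqcolon\norm{E}_K^2 .
\]
Moreover $X-\lambda I=M(S-E)M^\tp$ with $S\coloneqq M^{-1}(X_0-\lambda I)M^{-\tp}$. Therefore
\begin{equation}\label{eq:d}
\mu^2=\norm{A-BX_0C}^2+d(S)^2,\qquad d(S)\coloneqq\min\{\norm{E}_K : E\in\Sym^n,\ \det(S-E)=0\}.
\end{equation}
If $\kappa(B,C)=1$, then $\norm{\,\cdot\,}_K$ is the Frobenius norm, and the solution is to set an eigenvalue of $S$ of least modulus to zero. This is the closed form in \eqref{r:np}.

For the general case we sort the indices by the size of $b_i$. Let
\[
\ell=1+\lceil\log\kappa\rceil,\qquad \tau_j=j-1+\min_i s_i,\quad j=1,\dots,\ell .
\]
To each $i$ we assign a \emph{bin} $j(i)\in\{1,\dots,\ell\}$ with $\abs{s_i-\tau_{j(i)}}\le1/2$.

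\subsection{Generalized prescribed eigenpair approximation}

The vector $M^{-\tp}w$ is a $\lambda$-eigenvector of $X$ exactly when $w\ne0$ and $Ew=Sw$. For fixed $w$ this is a linear constraint on $E$. Define
\[
H(w)=\tfrac12\bigl[\diag\bigl(K(w\circ w)\bigr)+\diag(w)K\diag(w)\bigr].
\]
For $w\ne0$ the first term is positive definite and the second is positive semidefinite. So $c_w(r)\coloneqq(r^\tp H(w)^{-1}r)^{1/2}$ is a norm on $\R^n$.

\begin{lemma}\label{lem:pair}
Let $w\ne0$ and $r\in\R^n$. The symmetric solution of $Ew=r$ with the least $\norm{E}_K$ is
\begin{equation}\label{eq:E}
E=\tfrac12K\circ(yw^\tp+wy^\tp),\qquad y=H(w)^{-1}r,
\end{equation}
and it has $\norm{E}_K=c_w(r)$. Furthermore, for all $\omega,z,r\in\R^n$,
\begin{align}
c_w\bigl((K\omega)\circ w\bigr)&\le(\omega^\tp K\omega)^{1/2},\label{eq:c1}\\
c_w(z\circ w)&\le2\sqrt{\ell}\,\norm{z}_\infty,\label{eq:c2}\\
c_w(r)&\le\sqrt{2\kappa}\,\norm{r}/\norm{w}.\label{eq:c3}
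\end{align}
\end{lemma}

\begin{proof}
The matrix in \eqref{eq:E} satisfies $Ew=H(w)y=r$. For any $E'\in\Sym^n$ we have $\sum_{i,j}E_{ij}E'_{ij}/K_{ij}=y^\tp E'w$. So $E$ is orthogonal to all symmetric solutions of $E'w=0$, and $\norm{E}_K^2=y^\tp r=c_w(r)^2$.

Next, every $y\in\R^n$ satisfies
\[
y^\tp H(w)y-(y\circ w)^\tp K(y\circ w)=\frac14\sum_{i,j}K_{ij}(y_iw_j-y_jw_i)^2\ge0 .
\]
Take $r=(K\omega)\circ w$ and $y=H(w)^{-1}r$. The Cauchy--Schwarz inequality for $K$ gives
\[
c_w(r)^2=(y\circ w)^\tp K\omega\le\bigl(y^\tp H(w)y\bigr)^{1/2}(\omega^\tp K\omega)^{1/2}=c_w(r)(\omega^\tp K\omega)^{1/2},
\]
which is \eqref{eq:c1}.

For the other two bounds we use $H(w)\succeq\frac12\diag(K(w\circ w))$. As $\sech1>1/2$, the $i$th entry of $K(w\circ w)$ is at least half the sum of $w_{i'}^2$ over all $i'$ in the bin of $i$. Hence
\[
c_w(z\circ w)^2\le2\norm{z}_\infty^2\sum_{i=1}^n\frac{w_i^2}{(K(w\circ w))_i}\le4\ell\norm{z}_\infty^2 .
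\]
The same entry is also at least $\norm{w}^2/\kappa$, and this gives \eqref{eq:c3}.
\end{proof}

In particular $d(S)=\min_{w\ne0}c_w(Sw)$. Let $\sigma=\sigma_{\min}(S)$. Since $\norm{E}_K\ge\norm{E}_2$, we have $d(S)\ge\sigma$. Applying \eqref{eq:c2} to an eigenvector with $Sw=\pm\sigma w$, we obtain
\begin{equation}\label{eq:crude}
\sigma\le d(S)\le2\sqrt{\ell}\,\sigma .
\end{equation}

\subsection{Diagonal perturbations}

The optimal $E$ is in general a dense matrix. Its norm can nevertheless be found from diagonal perturbations alone, provided that these are measured differently.

\begin{theorem}[Diagonal reduction]\label{thm:diag}
For any $S\in\Sym^n$,
\[
d(S)=\min\bigl\{(\omega^\tp K\omega)^{1/2} : \omega\in\R^n,\ \det\bigl(S-\diag(K\omega)\bigr)=0\bigr\},
\]
and the minimum is attained at some $\omega$ with $\omega\ge0$ or $\omega\le0$ entrywise.
\end{theorem}

\begin{proof}
If $Sw=(K\omega)\circ w$ with $w\ne0$, then $d(S)\le c_w(Sw)\le(\omega^\tp K\omega)^{1/2}$ by \eqref{eq:c1}.

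For the converse we may assume that $S$ is nonsingular, as otherwise $\omega=0$ will do. Let $E\ne0$ be optimal in \eqref{eq:d}, and put $T=S-E$ and $Y=(E_{ij}/K_{ij})$. For any $G\in\R^{n\times n}$, the curve $x\mapsto(I+xG)T(I+xG)^\tp$ consists of singular symmetric matrices. Differentiating its squared distance to $S$ at $x=0$ gives $\tr(TYG)=0$. Thus $TY=0$.

If $\dim\ker T\ge2$, then $T+xuu^\tp$ is singular for all $x\in\R$ and $u\in\R^n$. The same argument then gives $u^\tp Yu=0$ for all $u$, contradicting $E\ne0$. So $\ker T$ is spanned by one vector $v$, and $Y=\theta vv^\tp$ for some $\theta\in\R$. With $\omega=\theta\,v\circ v$ we get $Sv=Ev=(K\omega)\circ v$ and $\norm{E}_K^2=\omega^\tp K\omega$.
\end{proof}

\section{Approximate solution}\label{sec:approx}

By Theorem~\ref{thm:diag} it is enough to search for the vector $K\omega$. We cover the candidates by a set whose size does not depend on $n$. For $0<\eta\le1/2$ and $k=0,1,2,\dots$, let
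\[
h_k=\frac{\eta}{4\sqrt\ell}\Bigl(\frac32\Bigr)^k,\qquad \varrho_k=\frac{48}{\eta}\Bigl(\frac23\Bigr)^k .
\]
Let $\mathcal N_\eta$ be the set of all $z\in\R^n$ of the form
\begin{equation}\label{eq:net}
z_i=\sum_{k\ge0}\nu_{j(i),k}\,h_k\,(s_i-\tau_{j(i)})^k,\qquad \nu_{jk}\in\mathbb Z,\qquad\sum_{j=1}^\ell\abs{\nu_{jk}}\le\ell\varrho_k\ \text{ for all }k.
\end{equation}
The sums are finite, since $\nu_{jk}=0$ once $\ell\varrho_k<1$.

\begin{lemma}\label{lem:net}
There are $\exp\bigl(O(\ell\log^2(1/\eta))\bigr)$ arrays $(\nu_{jk})$ as in \eqref{eq:net}. If $\omega\ge0$ or $\omega\le0$, and $\omega^\tp K\omega\le1$, then $\norm{K\omega-z}_\infty\le\eta/\sqrt\ell$ for some $z\in\mathcal N_\eta$.
\end{lemma}

\begin{proof}
For $0<x<1$, the number of $\nu\in\mathbb Z^\ell$ with $\norm{\nu}_1\le\ell\varrho$ is at most
\[
x^{-\ell\varrho}\sum_{\nu\in\mathbb Z^\ell}x^{\norm{\nu}_1}=x^{-\ell\varrho}\Bigl(\frac{1+x}{1-x}\Bigr)^\ell .
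\]
For $x=\varrho/(1+\varrho)$ this is $\exp(\ell\psi(\varrho))$, where $\psi(\varrho)=\varrho\log(1+1/\varrho)+\log(1+2\varrho)$. There are $O(\log(1/\eta))$ indices $k$ with $\varrho_k>1$, and each has $\psi(\varrho_k)=O(\log(1/\eta))$. For $\varrho\le1$ we have $\psi(\varrho)\le3\sqrt\varrho$, so the other indices contribute $O(1)$ to $\sum_k\psi(\varrho_k)$. This proves the count.

As $\mathcal N_\eta=-\mathcal N_\eta$, we may assume $\omega\ge0$. The function $f(\xi)=\sum_i\omega_i\sech(\xi-s_i)$ is holomorphic for $\abs{\operatorname{Im}\xi}<\pi/2$, and $f(s_i)=(K\omega)_i$. Put $f_j=f(\tau_j)\ge0$. The matrix \eqref{eq:K} formed from all the points $s_i$ and $\tau_j$ is positive semidefinite, and $\sum_{j\in\mathbb Z}\sech j<4$. By the Cauchy--Schwarz inequality,
\[
\sum_jf_j^2=\sum_{i,j}\omega_if_j\sech(\tau_j-s_i)\le\Bigl(\sum_{j,j'}f_jf_{j'}\sech(j-j')\Bigr)^{1/2}\le2\Bigl(\sum_jf_j^2\Bigr)^{1/2}.
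\]
Hence $\sum_jf_j\le2\sqrt\ell$.

For real $x,y$ we have $\abs{\cosh(x+\mathrm{i}y)}\ge\cosh x\,\abs{\cos y}$ and $\cosh(x+y)\ge\exp(-\abs{y})\cosh x$. Since $\omega\ge0$ and $\exp(1)/\cos1<6$, it follows that $\abs{f(\xi)}\le6f_j$ on the disk $\abs{\xi-\tau_j}\le1$. By Cauchy's estimate, the $k$th Taylor coefficient $f_{jk}$ of $f$ at $\tau_j$ satisfies $\abs{f_{jk}}\le6f_j$.

Round $f_{jk}/h_k$ toward zero to an integer $\nu_{jk}$. Then $\sum_j\abs{\nu_{jk}}\le12\sqrt\ell/h_k=\ell\varrho_k$. The resulting $z\in\mathcal N_\eta$ satisfies $\abs{f(s_i)-z_i}\le\sum_kh_k2^{-k}=\eta/\sqrt\ell$ for every $i$.
\end{proof}

Each point of the net proposes an eigenvector, and Lemma~\ref{lem:pair} turns it into a feasible matrix. The procedure is recorded as Algorithm~\ref{algo}.

\begin{algorithm}[htb]
\caption{Generalized symmetric prescribed eigenvalue approximation}\label{algo}
\begin{algorithmic}[1]
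\Require $A\in\R^{m\times p}$; $B\in\R^{m\times n}$ and $C\in\R^{n\times p}$ of rank $n$; $\lambda\in\R$; $0<\eps\le1/2$;
\State compute $X_0$, $M$, $K$, $S$ as in Section~\ref{sec:gsvd};
\State compute $\sigma=\sigma_{\min}(S)$, and stop with $X=X_0$ if $\sigma=0$;
\For{each integer power $R$ of $2$ in $[\sigma,4\sqrt\ell\,\sigma]$ and each $z\in\mathcal N_{\eps/16}$}
\State\label{ln:eig} compute an eigenvector $w$ of $S-R\diag(z)$ for an eigenvalue $\theta$ of least modulus;
\State\label{ln:E} compute $E$ from \eqref{eq:E} with $r=Sw$;
\EndFor
\State keep the $E$ with the least $\norm{E}_K$;
\Ensure $X=X_0-MEM^\tp$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $B$ and $C$ have rank $n$, let $\kappa\ge\max(2,\kappa(B,C))$, and let $0<\eps\le1/2$. Algorithm~\ref{algo} returns $X\in\Sym^n$ with $\lambda\in\lambda(X)$ and $\norm{A-BXC}\le(1+\eps)\mu$. Its loop uses $\kappa^{O(\log^2(1/\eps))}$ symmetric eigenvalue decompositions and linear solves of order $n$. For rational input, a rational $X$ with these properties can be found in time $\kappa^{O(\log^2(1/\eps))}\abs{\mathcal I}^{O(1)}$. The implied constants are absolute.
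\end{theorem}

\begin{proof}
Every $E$ in line~\ref{ln:E} has $(S-E)w=0$, so $X$ is feasible. The count follows from Lemma~\ref{lem:net} and $\ell=O(\log\kappa)$.

Write $d=d(S)>0$ and $\eta=\eps/16$, and take $\omega$ from Theorem~\ref{thm:diag}. By \eqref{eq:crude}, the loop visits some $R$ with $d\le R<2d$. By Lemma~\ref{lem:net} applied to $\omega/R$, it visits some $z$ with $\norm{K\omega-Rz}_\infty\le R\eta/\sqrt\ell$. As $S-\diag(K\omega)$ is singular, the eigenvalue in line~\ref{ln:eig} then has $\abs{\theta}\le R\eta/\sqrt\ell$. Now
\[
Sw=(K\omega)\circ w+(Rz-K\omega+\theta\one)\circ w,
\]
so \eqref{eq:c1} and \eqref{eq:c2} give
\begin{equation}\label{eq:err}
\norm{E}_K=c_w(Sw)\le d+4R\eta\le(1+\eps/2)d .
\end{equation}
The approximation guarantee follows from \eqref{eq:d}. Note that $w$ need not be close to an optimal null vector, so no eigenvalue gap is required.

It remains to account for rounding. For rational input we compute $X_0$ exactly from the normal equations and test exactly whether $\lambda\in\lambda(X_0)$. Suppose it is not. A symmetric eigenvalue decomposition with backward error $\xi$ takes time polynomial in the bit length of the matrix and $\log(1/\xi)$, for instance by Jacobi's method \cite[Section~8.5]{GVL}. So in polynomial time we can find rational $M$ and $b_i>0$ for which both identities in \eqref{eq:gsvd} hold up to factors $1\pm\xi$ in the semidefinite order. Since $\tr(EPEQ)$ is monotone in each of $P,Q\succeq0$, the norms $\norm{BMEM^\tp C}$ and $\norm{E}_K$ then agree up to factors $1\pm\xi$.

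Define $K$ and $S$ exactly from these rational data, replacing $\kappa$ by $2\kappa$. The matrix $S$ is nonsingular and rational, so $\log(1/\sigma)$ is polynomially bounded. An estimate of $\sigma$ within a factor $2$ is enough, as extra values of $R$ do no harm. In line~\ref{ln:eig} we compute a rational $w\ne0$ with
\[
\norm{(S-R\diag(z)-\theta I)w}\le\xi\sigma\norm{w}/\sqrt\kappa .
\]
By \eqref{eq:c3}, this adds at most $2\xi d$ to \eqref{eq:err}. Line~\ref{ln:E} and the output are computed in exact arithmetic, so $X$ is exactly feasible. Taking $\xi$ to be a small constant multiple of $\eps$ completes the proof.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Our hard instances will have $S\succ0$, and then $d(S)$ is given by a Rayleigh-type quotient. Define
\[
\varphi(v)=\Bigl(\sum_{i,j}K_{ij}v_i^2v_j^2\Bigr)^{1/2},
\]
and extend $\norm{E}_K^2=\sum_{i,j}E_{ij}^2/K_{ij}$ to nonsymmetric $E$.

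\begin{lemma}\label{lem:pd}
If $S\succ0$, then
\begin{equation}\label{eq:ray}
\frac1{d(S)}=\max_{v\ne0}\frac{\varphi(v)}{v^\tp Sv},
\end{equation}
and $\norm{E}_K\ge d(S)$ for every $E\in\R^{n\times n}$ with $S-E$ singular. Also, for all $v,v'\in\R^n$,
\begin{equation}\label{eq:tri}
\varphi(v+v')^{1/2}\le\varphi(v)^{1/2}+\norm{v'} .
\end{equation}
\end{lemma}

\begin{proof}
If $(S-E)v=0$ with $v\ne0$, then $v^\tp Sv=v^\tp Ev\le\norm{E}_K\varphi(v)$, whether or not $E$ is symmetric. Conversely, given $v\ne0$, let $E=(v^\tp Sv)\varphi(v)^{-2}K\circ(vv^\tp)$. Then $\norm{E}_K=v^\tp Sv/\varphi(v)$ and $v^\tp(S-E)v=0$. So $S-xE$ is singular for some $x\in(0,1]$. This proves the first two claims.

Next, $\varphi(v)$ is the maximum of $\sum_i(K\omega)_iv_i^2$ over $\omega\ge0$ with $\omega^\tp K\omega\le1$. Each of these quadratic forms is positive semidefinite, so $\varphi^{1/2}$ is subadditive. Finally $\varphi(v')\le\norm{v'}^2$ because $K_{ij}\le1$.
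\end{proof}

If the $s_i$ are moved far apart, then $K\to I$ and \eqref{eq:ray} tends to $\norm{S^{-1/2}}_{2\to4}^2$. This is the link with \cite{BBH}, and it requires $\log\kappa$ to grow at least linearly in $n$. To match Theorem~\ref{thm:upper} we must use only $O(\log(1/\eps))$ distinct points $s_i$ in each unit interval, and store $\Omega(\log(1/\eps))$ Boolean variables at each of them. We do so in two steps.

\subsection{From formulas to joint eigenvectors}\label{sec:joint}

Fix positive integers $t,q,L,\Delta$, and $\gamma\in(0,1]$ with $1/\gamma$ an integer. Put
\[
k=tq,\qquad N=kL,\qquad Q=2^L,\qquad u=\Delta qL .
\]
Let $\Phi$ be a 3-CNF formula in $N$ variables, each occurring in at most $\Delta$ clauses. We call $\Phi$ \emph{$\gamma$-unsatisfiable} if every assignment violates at least $\gamma N$ clauses.

Split the variables into $k$ \emph{blocks} of size $L$, and identify the assignments of a block with the elements of $\mathcal A=\{0,1/Q,\dots,(Q-1)/Q\}$. An assignment of all variables is then a vector $a\in\mathcal A^k$. There are at most $\Delta N=tu$ clauses, and we split them into $t$ \emph{groups} of at most $u$ clauses each. Let $0<\zeta\le1$ be a rational number, to be chosen later.

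For the $j$th group, let $\mathbb W_j$ be the Euclidean space with one coordinate $\xi_*$ and further coordinates $\xi_{\chi,a'}$. Here $\chi$ runs over the clauses in the group, and $a'$ runs over those assignments of the at most three blocks met by $\chi$ that satisfy $\chi$. So $\dim\mathbb W_j\le1+uQ^3$. For $y\in\R^k$, let $G_j(y)$ be the matrix whose rows are the linear forms
\begin{alignat}{2}
&\zeta\Bigl(\xi_*-\sum\nolimits_{a'}\xi_{\chi,a'}\Bigr)\qquad&&\text{for each }\chi,\label{eq:row1}\\
&(y_r-\zeta a'_r)\,\xi_{\chi,a'}&&\text{for each }\chi,a'\text{ and each block }r\text{ met by }\chi.\label{eq:row2}
\end{alignat}

\begin{lemma}\label{lem:clause}
If $a\in\mathcal A^k$ satisfies all clauses in group $j$, then $G_j(\zeta a)$ has a nonzero null vector. On the other hand, let $y\in\R^k$, and let $a_r$ be a point of $\mathcal A$ nearest to $y_r/\zeta$ for each $r$. If $a$ violates a clause in group $j$, then
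\[
\norm{G_j(y)\xi}^2\ge\frac{\zeta^2}{49uQ^6}\norm{\xi}^2\qquad\text{for all }\xi\in\mathbb W_j .
\]
\end{lemma}

\begin{proof}
Call the coordinate $\xi_{\chi,a'}$ \emph{consistent} if $a'$ is a restriction of $a$. A clause has one consistent coordinate if $a$ satisfies it, and none otherwise. For the first claim, set $\xi_*$ and the consistent coordinates to $1$ and all others to $0$.

For the second, let $\vartheta=\norm{G_j(y)\xi}/\zeta$. An inconsistent coordinate has $a'_r\ne a_r$ for some $r$, and then $\abs{y_r/\zeta-a'_r}\ge1/(2Q)$. By \eqref{eq:row2}, the squares of all inconsistent coordinates sum to at most $4Q^2\vartheta^2$. A clause has at most $Q^3$ coordinates, so the sum of its inconsistent ones has modulus at most $2Q^3\vartheta$. Row \eqref{eq:row1} for a violated clause now gives $\abs{\xi_*}\le3Q^3\vartheta$. Row \eqref{eq:row1} for any satisfied clause then bounds its consistent coordinate by $6Q^3\vartheta$. Altogether $\norm{\xi}^2\le(4Q^2+9Q^6+36uQ^6)\vartheta^2\le49uQ^6\vartheta^2$.
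\end{proof}

We now replace the unknown scalars $y_r$ by fixed matrices. Let
\[
\mathbb V=(\R^{q+1})^{\otimes t}\otimes\mathbb W_1\otimes\dots\otimes\mathbb W_t,\qquad\dim\mathbb V\le(4u^2Q^3)^t,
\]
and let $e_0,\dots,e_q$ be the standard basis of $\R^{q+1}$. Label the blocks $r$ by pairs $(i,l)$ with $1\le i\le t$ and $1\le l\le q$. Let $J_r\colon\mathbb V\to\mathbb V$ act as $e_0e_l^\tp$ on the $i$th copy of $\R^{q+1}$ and as the identity on all other factors.

Write $G_j(y)=G_{j0}+\sum_{r=1}^ky_rG_{jr}$. From here on these matrices act on $\mathbb V$, as the identity on all factors other than $\mathbb W_j$. The inequality in Lemma~\ref{lem:clause} remains valid on $\mathbb V$. Define
\[
F_j=G_{j0}+\sum_{r=1}^kG_{jr}J_r,\qquad P=\sum_{j=1}^tF_j^\tp F_j,\qquad D(x,y)=\sum_{r=1}^k\norm{J_rx-y_rx}^2 .
\]
For a unit vector $x\in\mathbb V$, the quantity
\[
\Psi(x)=x^\tp Px+\min_{y\in\R^k}D(x,y)
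\]
measures how far $x$ is from being a joint eigenvector of $J_1,\dots,J_k$ in $\ker P$. The minimum is attained at $y_r=x^\tp J_rx$.

\begin{lemma}\label{lem:joint}
If $\Phi$ is satisfiable, then some unit vector $x$ has $\Psi(x)\le2tu^3\zeta^4$ and $\norm{J_rx}\le\zeta$ for all $r$. If $\Phi$ is $\gamma$-unsatisfiable, then every unit vector $x$ has
\[
\Psi(x)\ge\frac{\gamma t\zeta^2}{98u^3Q^6}.
\]
\end{lemma}

\begin{proof}
For fixed $j$, the matrices $G_{j1},\dots,G_{jk}$ have spectral norm at most $1$ and are supported on disjoint sets of rows. For fixed $r$, at most $\Delta L\le u$ groups have $G_{jr}\ne0$. Hence, for all $x$ and $y$,
\begin{equation}\label{eq:subst}
\sum_j\norm{F_jx-G_j(y)x}^2=\sum_{j}\sum_{r=1}^k\norm{G_{jr}(J_rx-y_rx)}^2\le uD(x,y).
\end{equation}

Suppose that $a$ satisfies $\Phi$. Put $y=\zeta a$ and $y^{(i)}=\sum_{l=1}^qy_{(i,l)}e_l$. Let $x$ be the tensor product of the vectors $x_i=(e_0+y^{(i)})/\norm{e_0+y^{(i)}}$ and of unit null vectors in $\mathbb W_1,\dots,\mathbb W_t$ given by Lemma~\ref{lem:clause}. For $r=(i,l)$ we have $\norm{J_rx}\le\abs{y_r}\le\zeta$ and
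\[
e_0e_l^\tp x_i-y_rx_i=-\frac{y_ry^{(i)}}{\norm{e_0+y^{(i)}}} .
\]
Thus $D(x,y)\le kq\zeta^4=tq^2\zeta^4$. Since $G_j(y)x=0$ for all $j$, \eqref{eq:subst} gives $x^\tp Px\le uD(x,y)$. So $\Psi(x)\le(1+u)tq^2\zeta^4\le2tu^3\zeta^4$.

Suppose that $\Phi$ is $\gamma$-unsatisfiable. Let $x$ be any unit vector and let $y$ minimize $D(x,y)$. The rounding $a$ of $y/\zeta$ violates clauses in at least $\gamma N/u\ge\gamma t/u$ groups. By Lemma~\ref{lem:clause} and \eqref{eq:subst},
\[
\frac{\gamma t}{u}\cdot\frac{\zeta^2}{49uQ^6}\le\sum_j\norm{G_j(y)x}^2\le2x^\tp Px+2uD(x,y)\le2u\Psi(x).\qedhere
\]
\end{proof}

Two features of Lemma~\ref{lem:joint} matter. The bounds are of orders $\zeta^4$ and $\zeta^2$, so a small $\zeta$ will absorb the ill-conditioning of the kernel \eqref{eq:K}. Both bounds are proportional to $t$, so the accuracy that we need will not depend on $t$.

\subsection{From joint eigenvectors to nearness problems}

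Let $g$ be one more positive integer. It controls how densely the points $s_i$ are packed. Put
\begin{equation}\label{eq:param}
\Lambda=2^{8g},\qquad U=\frac{400u^4Q^6\Lambda^2}{\gamma},\qquad\zeta=\frac1{4U},\qquad\eps_0=\frac1{256U^3},\qquad\bar n=3k(4u^2Q^3)^t .
\end{equation}

\begin{lemma}\label{lem:red}
From $\Phi$ one can construct, in time polynomial in $\bar n$, $g$, and $\log(1/\gamma)$, a rational number $\alpha\ge1$ and a rational instance of \eqref{eq:main} with the following properties.
\begin{enumerate}[\upshape (a)]
\item We have $n\le\bar n$, $C=I$, $\lambda=0$, and $A=BX_0$ with $X_0\succ0$. The matrix $B$ is positive diagonal, $B^{1/2}$ is rational, and $\kappa_2(B)\le\exp(4k/g)$.
\item If $\Phi$ is satisfiable, then $\mu\le(1+2\eps_0)\sqrt\alpha$.
\item If $\Phi$ is $\gamma$-unsatisfiable, then $\mu\ge(1+7\eps_0)\sqrt\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
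Identify $\R^n$ with $\mathbb V^{2k+1}$ and write its elements as $v=(v_{-k},\dots,v_k)$. Let $B$ multiply $v_r$ by $(1+1/g)^{2r}$. Then $\kappa_2(B)=(1+1/g)^{4k}\le\exp(4k/g)$, and \eqref{eq:gsvd} holds with $M=B^{-1/2}$. With $h=2\log(1+1/g)\in[1/g,2]$, we have
\[
\varphi(v)^2=\sum_{r,r'=-k}^kT_{rr'}\norm{v_r}^2\norm{v_{r'}}^2,\qquad T_{rr'}=\sech\bigl(h(r-r')\bigr)\in\mathbb Q .
\]

We first bound the spectrum of the Toeplitz matrix $T$. Its row sums are at most $1+\pi/h\le5g$. By Poisson summation, its symbol at $\theta\in[-\pi,\pi]$ is
\[
\sum_{j\in\mathbb Z}\sech(hj)\exp(\mathrm{i}j\theta)=\frac\pi h\sum_{j\in\mathbb Z}\sech\frac{\pi(\theta+2\pi j)}{2h}\ge\sech\frac{\pi^2}{2h}\ge\exp(-5g).
\]
Hence $\Lambda^{-1}I\preceq T\preceq\Lambda I$. Put $\alpha=\one^\tp T\one$. As $T$ has positive entries and unit diagonal, $2k\le\alpha\le3k\Lambda$.

For $y\in\R^k$ let $\tilde y=(-y_k,\dots,-y_1,0,y_1,\dots,y_k)$. The vector $T\one$ is unchanged by $r\mapsto-r$, so $\one^\tp T\tilde y=0$. Define $\Gamma\in\Sym^k$ by $y^\tp\Gamma y=\tilde y^\tp T\tilde y$. Then $2\Lambda^{-1}I\preceq\Gamma\preceq2\Lambda I$.

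Next we define $S$. Let $V\colon\mathbb V\to\mathbb V^{2k+1}$ be given by
\[
(Vx)_0=x,\qquad(Vx)_{\pm r}=(I-J_r^\tp J_r\pm J_r)x,\quad r=1,\dots,k .
\]
Define a quadratic form $\Omega$ on $\mathbb V$ and a matrix $S\in\Sym^n$ by
\begin{align*}
\Omega(x)&=\alpha\norm{x}^2+2\sum_{r,r'=1}^k\Gamma_{rr'}(J_rx)^\tp(J_{r'}x)+x^\tp Px,\\
v^\tp Sv&=\Omega(v_0)+\frac{\alpha}{\eps_0}\norm{v-Vv_0}^2 .
\end{align*}
Both are rational and positive definite. Put $X_0=MSM$ and $A=BX_0$. These data can be computed in the stated time, they satisfy (a), and $\mu=d(S)$ by \eqref{eq:d}.

Let $\beta$ be the maximum of $\sqrt\alpha\,\varphi(Vx)/\Omega(x)$ over unit vectors $x$. We claim that
\begin{equation}\label{eq:beta}
\beta\le\sqrt\alpha/\mu\le\beta+\eps_0 .
\end{equation}
The first inequality is \eqref{eq:ray} restricted to $v=Vx$. For the second, \eqref{eq:tri} and the Cauchy--Schwarz inequality give
\[
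\varphi(v)\le\Bigl[\Bigl(\frac{\beta\,\Omega(v_0)}{\sqrt\alpha}\Bigr)^{1/2}+\norm{v-Vv_0}\Bigr]^2\le\Bigl(\frac\beta{\sqrt\alpha}+\frac{\eps_0}\alpha\Bigr)v^\tp Sv ,
\]
and we apply \eqref{eq:ray} again, using $\alpha\ge1$.

It remains to estimate $\beta$. Let $x$ be a unit vector, and put $y_r=x^\tp J_rx$ and $Y=y^\tp\Gamma y$. For $r=(i,l)$, split $x$ along the $i$th tensor factor into components $x^{0},\dots,x^{q}$. Then $y_r=(x^0)^\tp x^l$, so $\abs{y_r}\le1/2$. The vector $(Vx)_{\pm r}$ is obtained from $x$ by replacing $x^0$ with $x^0\pm x^l$ and $x^l$ with $0$. Hence $\norm{(Vx)_{\pm r}}^2=1\pm2y_r$, and
\[
\varphi(Vx)^2=(\one+2\tilde y)^\tp T(\one+2\tilde y)=\alpha+4Y .
\]
Since $1+z/2-z^2/8\le\sqrt{1+z}\le1+z/2$ for $z\ge0$, we get
\begin{equation}\label{eq:num}
\alpha+2Y-2Y^2/\alpha\le\sqrt\alpha\,\varphi(Vx)\le\alpha+2Y .
\end{equation}
The vectors $w_r=J_rx-y_rx$ are orthogonal to $x$, so $(J_rx)^\tp(J_{r'}x)=y_ry_{r'}+w_r^\tp w_{r'}$. Therefore
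\begin{equation}\label{eq:den}
\Omega(x)=\alpha+2Y+Z,\qquad Z\coloneqq2\sum_{r,r'}\Gamma_{rr'}w_r^\tp w_{r'}+x^\tp Px .
\end{equation}
The bounds on $\Gamma$ give $\Psi(x)/\Lambda\le Z\le4\Lambda\Psi(x)$.

If $\Phi$ is satisfiable, take $x$ from Lemma~\ref{lem:joint}. Then $\abs{y_r}\le\zeta$, so $Y\le2\Lambda k\zeta^2$. By \eqref{eq:num}, \eqref{eq:den}, and $\Omega(x)\ge\alpha\ge2k$,
\[
1-\beta\le\frac Z\alpha+\frac{2Y^2}{\alpha^2}\le4\Lambda u^3\zeta^4+2\Lambda^2\zeta^4\le U\zeta^4=\eps_0 .
\]
So $\mu\le\sqrt\alpha/(1-\eps_0)$ by \eqref{eq:beta}, which gives (b).

If $\Phi$ is $\gamma$-unsatisfiable, let $x$ be any unit vector. Then $Y\le\Lambda k/2$, so $\alpha+2Y\le4k\Lambda$. By Lemma~\ref{lem:joint},
\[
\frac Z{\alpha+2Y}\ge\frac{\gamma\zeta^2}{392qu^3Q^6\Lambda^2}\ge\frac{\zeta^2}U=16\eps_0 .
\]
Thus $\beta\le1/(1+16\eps_0)\le1-8\eps_0$ by \eqref{eq:num} and \eqref{eq:den}. Now \eqref{eq:beta} yields $\mu\ge\sqrt\alpha/(1-7\eps_0)$, which gives (c).
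\end{proof}

\subsection{Hardness theorems}

Call an instance of \eqref{eq:main} \emph{simple} if $C=I$, $B$ is positive diagonal, $\lambda=0$, and $A=BX_0$ with $X_0\succ0$. The lower bounds in \eqref{r:np} and \eqref{r:low} come from three choices of the parameters in Lemma~\ref{lem:red}.

\begin{theorem}[NP-hardness]\label{thm:np}
Fix $\kappa_0>1$. Deciding whether $\mu^2$ is at most a given rational number is NP-hard for simple instances with $\kappa_2(B)\le\kappa_0$.
\end{theorem}

\begin{proof}
Satisfiability of 3-CNF formulas with $\Delta=4$ is NP-complete \cite{Tov}. Take $t=L=1$, $q=N$, $\gamma=1/N$, and $g=\lceil4/\log\kappa_0\rceil N$. Every unsatisfiable formula is then $\gamma$-unsatisfiable. Lemma~\ref{lem:red} runs in time polynomial in $N$ and gives $\kappa_2(B)\le\kappa_0$. The formula is satisfiable if and only if $\mu^2\le(1+4\eps_0)^2\alpha$.
\end{proof}

We use the two exponential time hypotheses in their bounded-occurrence forms.
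\begin{description}
\item[ETH] There are $\delta>0$ and $\Delta$ such that no algorithm decides in time $O(2^{\delta N})$ whether a 3-CNF formula in $N$ variables, each in at most $\Delta$ clauses, is satisfiable.
\item[Gap-ETH] There are $\delta,\gamma>0$ and $\Delta$ such that no algorithm distinguishes in time $O(2^{\delta N})$ between satisfiable and $\gamma$-unsatisfiable formulas of this kind.
\end{description}
The first is equivalent to the usual statement by the sparsification lemma \cite{IPZ}. The second is the hypothesis of \cite{Din,MR} for formulas with linearly many clauses, after the degree reduction of \cite{PY}.

We say that an algorithm \emph{has accuracy $\eps$} if it returns a number in $[\mu^2,(1+\eps)^2\mu^2]$. This asks for less than Theorem~\ref{thm:upper} delivers. Since $(1+\eps_0)(1+2\eps_0)\le1+4\eps_0$, accuracy $\eps_0$ is enough to tell (b) from (c) in Lemma~\ref{lem:red}.

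\begin{theorem}[Optimality of the exponent]\label{thm:eth}
\leavevmode
\begin{enumerate}[\upshape (a)]
\item Assume ETH. There is $c>0$ such that the following holds for every fixed $\kappa\ge2$ and $c'\ge1$. No algorithm, given $\eps\in(0,1/2]$ and a simple instance with $\kappa_2(B)\le\kappa$, has accuracy $\eps$ and running time
\begin{equation}\label{eq:time}
O\bigl(\kappa^{c\log^2(1/\eps)}\abs{\mathcal I}^{c'}\bigr).
\end{equation}
\item Assume Gap-ETH. There is $c>0$ such that for every $c'\ge1$ there is $\eps_1>0$ with the following property. For every fixed $\eps\in(0,\eps_1]$, no algorithm has accuracy $\eps$ and running time \eqref{eq:time} on all simple instances, where now $\kappa=\max(2,\kappa_2(B))$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts we take $c=10^{-6}\delta$ and $g=8L$. By \eqref{eq:param},
\begin{equation}\label{eq:logeps}
\log(1/\eps_0)=402L\log2+O\bigl(\log(2u/\gamma)\bigr).
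\end{equation}
This is at most $300L$ whenever $\log(2u/\gamma)$ is a sufficiently small multiple of $L$. Suppose that an algorithm as in the statement exists, and let $\Phi$ have $N_0$ variables, with $N_0\to\infty$.

(a) Take $t=1$ and $q=\lceil\log\kappa\rceil L$, where $L$ is the least positive integer with $N=\lceil\log\kappa\rceil L^2\ge N_0$. Pad $\Phi$ with unused variables and take $\gamma=1/N$. Then $N=(1+o(1))N_0$ and $u=\Delta N$. As $\kappa\ge2$, Lemma~\ref{lem:red} gives
\[
\kappa_2(B)\le\exp(\lceil\log\kappa\rceil/2)\le\kappa .
\]
The construction time and the input length are $2^{O(L)}=2^{o(N)}$. We run the algorithm with $\eps=\eps_0$. By \eqref{eq:logeps}, for large $N$,
\[
\kappa^{c\log^2(1/\eps_0)}\le\exp(300^2cN)\le2^{\delta N/3}.
\]
This decides satisfiability in time $O(2^{\delta N_0})$, contradicting ETH.

(b) Take $q=L=\lfloor\log(1/\eps)/300\rfloor$, which is now a constant, and $t=\lceil N_0/L^2\rceil$. Pad $\Phi$ to $N=tL^2=N_0+O(1)$ variables. To allow for the padding, replace the $\gamma$ of Gap-ETH by $1/\lceil2/\gamma\rceil$. Here $u=\Delta L^2$. If $\eps_1$ is small enough, then $L$ is large, and we have
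\[
\eps\le\exp(-300L)\le\eps_0,\qquad\log(1/\eps)\le600L,\qquad\bar n\le3N\cdot16^{N/L}.
\]
So the algorithm distinguishes satisfiable from $\gamma$-unsatisfiable formulas. For $t\ge2$, Lemma~\ref{lem:red} gives $\kappa\le\exp(t/2)$, and hence
\[
\kappa^{c\log^2(1/\eps)}\le\exp(600^2cN/2)\le2^{\delta N/3}.
\]
The construction time and $\abs{\mathcal I}^{c'}$ are $2^{O(c'N/L)}$, with an absolute constant in the exponent. Decreasing $\eps_1$ in terms of $c'$ and $\delta$ makes both $O(2^{\delta N/3})$. The total time is $O(2^{\delta N_0})$, contradicting Gap-ETH.
\end{proof}

On a simple instance every minimizer is positive semidefinite. Indeed, if $S-E$ had a negative eigenvalue, then $S-xE$ would be singular for some $0<x<1$. So Theorems~\ref{thm:np} and \ref{thm:eth} also hold when $X$ is required to be symmetric positive semidefinite.

\subsection{Norm constraint in place of symmetry}

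The weights $1/K_{ij}$ also arise when $\norm{X}^2$ is added to $\norm{A-BXB^{-1}}^2$. This transfers Theorem~\ref{thm:np} from \ref{it:symm} to \ref{it:norm}.

\begin{corollary}\label{cor:norm}
Fix $\kappa_0>1$. Deciding whether
\[
\min\bigl\{\norm{A-BXC}^2 : X\in\R^{n\times n},\ \norm{X}\le\rho,\ 0\in\lambda(X)\bigr\}
\]
is at most a given rational number is NP-hard, even for positive diagonal $B$ and $C$ with $\kappa_2(B)\kappa_2(C)\le\kappa_0$.
\end{corollary}

\begin{proof}
Take $S$ and $B$ from the proof of Theorem~\ref{thm:np}, with $\kappa_2(B)\le\sqrt{\kappa_0}$. Write $d=d(S)$ and note that $d\le\norm{S}_K$. Let $\rho>0$ be rational with $\rho^2\ge8\norm{S}_K^2$. Put $\widehat S=S\oplus\rho$, $\widehat B=B\oplus1$, and $\widehat C=\widehat B^{-1}$. Since $1$ is already a diagonal entry of $B$, we have $\kappa_2(\widehat B)\kappa_2(\widehat C)\le\kappa_0$.

Extend $K$ by \eqref{eq:K} to the diagonal entries $b_i$ of $\widehat B$, and put $\widehat A_{ij}=2(b_j/b_i)^{1/2}\widehat S_{ij}/K_{ij}$. For any $X$ let $X'=\widehat B^{1/2}X\widehat B^{-1/2}$. Completing the square in each entry gives
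\begin{equation}\label{eq:ridge}
\norm{\widehat A-\widehat BX\widehat C}^2+\norm{X}^2-\rho^2=2\norm{\widehat S-X'}_K^2+c_0,\qquad c_0\coloneqq\norm{\widehat A}^2-2\norm{\widehat S}_K^2-\rho^2\in\mathbb Q .
\end{equation}
Let $\widehat\mu^2$ be the minimum in the statement for the data $\widehat A,\widehat B,\widehat C,\rho$.

As in the proof of \eqref{eq:beta}, the relations \eqref{eq:ray} and \eqref{eq:tri} give $1/d(\widehat S)\le1/d+1/\rho$. If $X$ is feasible, then $X'$ is singular and $\norm{X}\le\rho$. So Lemma~\ref{lem:pd} and \eqref{eq:ridge} yield
\[
(\widehat\mu^2-c_0)/2\ge d(\widehat S)^2\ge d^2-2d^3/\rho .
\]
Conversely, take $X'=(S-E)\oplus x$ with $E$ optimal for $d(S)$. The leading block of $X$ has squared norm at most $2\norm{S-E}_K^2\le8\norm{S}_K^2$. So we may choose $x\ge0$ with $\norm{X}=\rho$, and then $0\le\rho-x\le8\norm{S}_K^2/\rho$. By \eqref{eq:ridge},
\[
(\widehat\mu^2-c_0)/2\le d^2+64\norm{S}_K^4/\rho^2 .
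\]
A value of $\rho$ of polynomial bit length makes both error terms smaller than $\eps_0\alpha$. By Lemma~\ref{lem:red}, the formula is then satisfiable if and only if $(\widehat\mu^2-c_0)/2\le(1+4\eps_0)^2\alpha$.
\end{proof}

\section{Conclusion}

A prescribed eigenvalue is a single scalar condition, and in the classical symmetric nearness problem it costs one eigenvalue decomposition. In the generalized problem with $B$ and $C$ of full rank, its cost is governed by the spread of the generalized singular values. The relevant perturbations can be described to the required accuracy with $O(\log\kappa\cdot\log^2(1/\eps))$ bits, whatever the dimension. Under the hypotheses of Theorem~\ref{thm:eth}, trying all such descriptions is optimal up to the constant in the exponent. Our constants are far from sharp, and the bounds concern worst-case inputs. They leave open how often a local method finds the global minimum in practice.

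\end{document}
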